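# Fluctuations and Large Deviations of the Relative Entropy of Random States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ and $\sigma$ be the reductions of two independent Haar random pure states to a subsystem of dimension $m$, with an environment of dimension $n\ge m$. Kudler-Flam found the limiting value of their relative entropy, and its exact mean and variance have since been computed. We pass from these two moments to the distribution. When $m\to\infty$ with $n/m$ bounded, one explicit variational formula gives the leading exponent of every upward deviation much larger than the standard deviation. If $m/n$ has a limit in $(0,1)$, the Gaussian exponent breaks down at an explicit threshold of order $n^{-1/3}$, and a fixed upward deviation has probability $e^{-\Theta(n^{3/2})}$. For $m=n$ this probability is $e^{-\Theta(n)}$. Both constants are explicit. In either case, a fixed downward deviation smaller than the limiting mean has probability $e^{-\Theta(n^2)}$. Finally, we prove a Berry–Esseen bound for all $n\ge m\ge2$. It gives a central limit theorem whenever $m\to\infty$, and it is sharp as $n/m\to1$.

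***Introduction.*** The relative entropy
$$D(\rho\|\sigma)=\operatorname{Tr}\rho(\log\rho-\log\sigma)$$
is the optimal error exponent in asymmetric quantum hypothesis testing. For reductions of random pure states, it says how well an observer confined to a subsystem can tell two generic states apart. Kudler-Flam [1] found by a replica computation that, for large subsystem dimension $m$ and environment dimension $n\ge m$,
$$D(\rho\|\sigma)\simeq 1+\frac m{2n}+\Big(\frac nm-1\Big)\log\Big(1-\frac mn\Big),\tag{1}$$
and he asked for the distribution around this value. The case $m=n$ of (1) appears in Ref. [2], and other distinguishability measures were treated in Ref. [3]. Wei [4] obtained the exact mean. Wei and Wei [5] obtained the exact variance and showed that it tends to zero at fixed $n-m$. To our knowledge, these two moments are the most precise results available.

We prove three results about the distribution.

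⋆ For bounded $n/m$, we find the leading exponent of the upper tail at every scale beyond the standard deviation. One formula covers a fixed ratio $m/n<1$, the point $m=n$, and every approach to that point.

⋆ In the same range of dimensions, the lower tail is much thinner at fixed deviations. We find its order there, and its leading exponent for polynomially small deviations.

⋆ The standardized relative entropy is asymptotically Gaussian as $m\to\infty$, uniformly in $n\ge m$. We bound the error, and find its exact asymptotics when $n/m\to1$.

Several ingredients have precedents for a single random matrix. The entanglement entropy concentrates by Lévy's lemma [6], and a Coulomb gas analysis of its tails shows a transition at which the largest eigenvalue detaches [7]. Random determinants have Gamma function moments, which give their limit laws and deviations [8–11], including a Berry–Esseen rate $(\log n)^{-3/2}$ for square Gaussian matrices [12]. Traces of polynomials in independent Wishart matrices are asymptotically Gaussian [13]. The competition between a Gaussian fluctuation and one large jump goes back to Nagaev's work on independent sums [14]. The difficulty here is the term $\operatorname{Tr}\rho\log\sigma$, which couples the two states and is unbounded.

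***Random Mixed States.*** Let $2\le m\le n$. Take $X$ uniformly from the Hilbert–Schmidt unit sphere of complex $m\times n$ matrices, set $\rho=XX^\dagger$, and let $\sigma$ be an independent copy. Write
$$D=D(\rho\|\sigma),\quad \mu=\mathbb ED,\quad v=\operatorname{Var}D,$$
$$N=mn,\qquad a=n-m+1,\qquad \Lambda=\log(en/a).$$
The notation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ lies between two positive constants.

Let $\ell_1\ge\dots\ge\ell_m$ be the eigenvalues of $L=-\log(m\sigma)$. We work in the corresponding eigenbasis. By unitary invariance, the matrix of $\rho$ in this basis has its original law and is independent of $\sigma$. If $p_1,\dots,p_m$ are its diagonal entries, then
$$D=\underbrace{\operatorname{Tr}\rho\log(m\rho)}_{D_1}+\underbrace{\frac1m\sum_i\ell_i}_{D_2}+\underbrace{\sum_i\Big(p_i-\frac1m\Big)\ell_i}_{D_3}.\tag{2}$$
The first two terms are independent, and the third has mean zero given both spectra. Hence $v=v_1+v_2+v_3$, where $v_j=\operatorname{Var}D_j$. We will see that $v\asymp\Lambda/n^2$.

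There are three ways to make $D$ large. A collective fluctuation of size $x$ has probability about $e^{-x^2/2v}$. Shrinking the least eigenvalue of $\sigma$ by a factor $e^{-z}$ costs a factor $e^{-az}$ in probability. Giving its eigenvector weight $u/m$ in $\rho$ costs $e^{-h(u)}$, where
$$h(u)=-n\log u-n(m-1)\log\frac{m-u}{m-1},\qquad 0<u<m.\tag{3}$$
The last two effects multiply, and together they add about $uz/m$ to $D$. This suggests the exponent
$$I(\delta)=\min\Big\{\frac{x^2}{2v}+az+h(u):\ x,z\ge0,\ \ 1\le u<m,\ \ x+\frac{uz}m=\delta\Big\}.\tag{4}$$
Our main theorem says that this exponent is correct at every scale.

**Theorem 1 (upper tail).** *Let $m\to\infty$ with $n\ge m$ and $n/m$ bounded. For every sequence $\delta$ with $\delta/\sqrt v\to\infty$,*
$$-\log\mathbb P(D\ge\mu+\delta)\sim I(\delta).$$

The minimum can be evaluated in the cases of most interest. Put
$$J(y)=\sqrt{1+4y}-1-\log\frac{1+\sqrt{1+4y}}2 .$$

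**Corollary.** *Let the dimensions be as in Theorem 1.*

*(i) For fixed $\delta>0$,*
$$-\log\mathbb P(D\ge\mu+\delta)\sim nJ(am\delta/n).\tag{5}$$
*This is asymptotic to $2\sqrt{amn\delta}$ if $a\to\infty$, and to $nJ(a\delta)$ if $a$ is fixed.*

*(ii) Suppose that $m/n$ has a limit in $(0,1)$, and put $\delta_0=(amnv^2)^{1/3}\asymp n^{-1/3}$. For fixed $\xi>0$,*
$$-\log\mathbb P(D\ge\mu+\xi\delta_0)\sim\frac{\delta_0^2}{v}\min_{0\le y\le\xi}\Big\{\frac{(\xi-y)^2}2+2\sqrt y\Big\}.\tag{6}$$
*The minimum takes the Gaussian value $\xi^2/2$ exactly when $\xi\le3\cdot2^{-1/3}$. At this threshold the minimizer jumps from $0$ to $2\xi/3$.*

A small eigenvalue cannot be used in this way to decrease $D$, and the lower tail behaves differently.

**Theorem 2 (lower tail).** *Let the dimensions be as in Theorem 1.*

*(i) If $\delta/\sqrt v\to\infty$ and $\delta\le n^{-\omega}$ for a fixed $\omega\in(0,1)$, then*
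$$-\log\mathbb P(D\le\mu-\delta)\sim\frac{\delta^2}{2v_\delta},\qquad v_\delta=v-\frac1{m^2}\log\Big(1+\frac{m\delta}a\Big).$$

*(ii) If $\delta$ is fixed and $0<\delta<\liminf\mu$, then $-\log\mathbb P(D\le\mu-\delta)\asymp n^2$.*

For the center of the distribution we need no restriction on $n/m$. Let $\Phi$ be the standard normal distribution function, and let $\gamma=\mathbb E(D_2-\mathbb ED_2)^3/v^{3/2}$.

**Theorem 3 (normal approximation).** *There is an absolute constant $C$ such that, for all $2\le m\le n$,*
$$\sup_x\Big|\mathbb P\Big(\frac{D-\mu}{\sqrt v}\le x\Big)-\Phi(x)\Big|\le\frac{Cn}{ma\Lambda^{3/2}}.\tag{7}$$
*If $m\to\infty$ and $n/m\to1$, the left side is asymptotic to $\gamma/(6\sqrt{2\pi})$, which has the order of the right side. For $n=m$ it is asymptotic to $\frac{\pi^2}{18\sqrt{2\pi}}(\log m)^{-3/2}$.*

The bound (7) is $O(1/m)$ when $m/n$ stays away from one, and it is always $O((\log m)^{-3/2})$. All proofs are in the supplemental material.

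***Black Hole Microstates.*** Ref. [1] identifies the replica moments of fixed-area holographic states with those of this ensemble. The dictionary is $m=e^{A_1/4G_N}$ and $n=e^{A_2/4G_N}$, where $A_1\le A_2$ are the areas of the competing extremal surfaces.

If the ensemble is adopted as a model of the microstates, our results measure the fraction of pairs for which (1) fails by a fixed amount. When $(A_2-A_1)/4G_N$ is fixed and positive, the fraction that is too distinguishable is $\exp[-\Theta(e^{3A_2/8G_N})]$. At equal areas it rises to $\exp[-\Theta(e^{A_2/4G_N})]$. These are statements about the random state model. We do not derive them from a gravitational path integral.

***Subsystem Eigenstate Thermalization.*** Thermalization is formulated in trace distance, which Ref. [1] bounds by the relative entropy. The two quantities respond differently to rare events. The trace distance is Lipschitz in the two pure states, so by Lévy's lemma it deviates from its mean by $r$ with probability at most $2e^{-cNr^2}$. By (5), for bounded $n/m$ and fixed $\delta>0$, the event $D\ge\mu+\delta$ has probability at least $e^{-Cn^{3/2}}$.

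Conditioned on that event, the trace distance therefore stays within $r$ of its unconditioned mean with probability tending to one, provided $rn^{1/4}\to\infty$. Most pairs with an anomalously large relative entropy have an ordinary trace distance.

***Discussion.*** Three questions remain. (i) At fixed $\delta$, Theorem 2 gives the order of the lower tail exponent but not its constant. (ii) We have not treated the tails for $n/m\to\infty$, or shown that (7) is sharp when $m/n$ stays away from one. (iii) The term $az$ in (4) comes from the behavior of the eigenvalue density at zero. It would be useful to know which ensembles of chaotic eigenstates share this behavior.

## References

[1] J. Kudler-Flam, *Relative entropy of random states and black holes*, Phys. Rev. Lett. 126, 171603 (2021).

[2] Z. Puchała, Ł. Pawela and K. Życzkowski, *Distinguishability of generic quantum states*, arXiv:1507.05123.

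[3] J. Kudler-Flam, V. Narovlansky and S. Ryu, *Distinguishing random and black hole microstates*, PRX Quantum 2, 040340 (2021).

[4] Lu Wei, *Average relative entropy of random states*, arXiv:2509.21846.

[5] Linfeng Wei and Lu Wei, *Variance of relative entropy over random states*, arXiv:2610.32899.

[6] P. Hayden, D. Leung and A. Winter, *Aspects of generic entanglement*, Commun. Math. Phys. 265, 95 (2006).

[7] C. Nadal, S. N. Majumdar and M. Vergassola, *Statistical distribution of quantum entanglement for a random bipartite state*, J. Stat. Phys. 142, 403 (2011).

[8] V. Cappellini, H.-J. Sommers and K. Życzkowski, *Distribution of G concurrence of random pure states*, Phys. Rev. A 74, 062322 (2006).

[9] A. Rouault, *Asymptotic behavior of random determinants in the Laguerre, Gram and Jacobi ensembles*, arXiv:math/0607767.

[10] F. D. Cunden and P. Vivo, *Large deviations of spread measures for Gaussian matrices*, arXiv:1403.4494.

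[11] M. Dal Borgo, E. Hovhannisyan and A. Rouault, *Mod-Gaussian convergence for random determinants and random characteristic polynomials*, arXiv:1707.00449.

[12] J. Heiny, S. Johnston and J. Prochno, *Thin-shell theory for rotationally invariant random simplices*, arXiv:2103.11872.

[13] J. Mingo and R. Speicher, *Second order freeness and fluctuations of random matrices I*, J. Funct. Anal. 235, 226 (2006).

[14] A. V. Nagaev, *Integral limit theorems taking large deviations into account when Cramér's condition does not hold I*, Theory Probab. Appl. 14, 51 (1969).

[15] P. Forrester, *Log-Gases and Random Matrices* (Princeton, 2010).

[16] M. Ledoux, *The Concentration of Measure Phenomenon* (AMS, 2001).

[17] Lu Wei, *Proof of Vivo–Pato–Oshanin's conjecture on the fluctuation of von Neumann entropy*, Phys. Rev. E 96, 022106 (2017).

[18] S. Chatterjee, *Fluctuations of eigenvalues and second order Poincaré inequalities*, Probab. Theory Relat. Fields 143, 1 (2009).

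[19] P. Frenkel, *Integral formula for quantum relative entropy implies data processing inequality*, Quantum 7, 1102 (2023).

[20] C. Hirche and M. Tomamichel, *Quantum Rényi and f-divergences from integral representations*, Commun. Math. Phys. 405, 208 (2024).

# Supplemental Material

The positive constants $C,c$ may depend on parameters declared fixed, and on the bound for $n/m$ where one is assumed. We take $m$ sufficiently large, since (7) is trivial for bounded $m$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For a Hermitian matrix $M$, put
$$w(M)^2=\tfrac1m\operatorname{Tr}M^2,\qquad q(M)=w(M)^2-\big(\tfrac1m\operatorname{Tr}M\big)^2 .$$

We use standard facts about the Laguerre ensemble [15] and about concentration [16]. In particular, a $K$-Lipschitz function $f$ on the unit sphere of $\mathbb C^N$ satisfies the Poincaré inequality and Lévy's lemma:
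$$\operatorname{Var}f\le\frac{\mathbb E|\nabla f|^2}{2N-1},\qquad \mathbb P(|f-\mathbb Ef|>r)\le2e^{-cNr^2/K^2}.$$

## I. The spectrum of the second state

Write $\sigma=V/\operatorname{Tr}V$ with $V$ a Wishart matrix. Its eigenvalues $x_1\le\dots\le x_m$ have density proportional to
$$\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{a-1}e^{-x_i}.\tag{S1}$$
Let $\mathbb P_\alpha$ be the law obtained by replacing $a$ with a real number $\alpha>0$. Under $\mathbb P_\alpha$, the trace is a Gamma variable of shape $m(m+\alpha-1)$, independent of $\sigma$. Tilting the law of $\sigma$ by $e^{smD_2}=\det(m\sigma)^{-s}$ turns $\mathbb P=\mathbb P_a$ into $\mathbb P_{a-s}$. Put
$$\kappa(s)=\log\mathbb Ee^{sm(D_2-\mathbb ED_2)} .$$

**Lemma 1.** *There is a positive measure $\nu$ on $(0,\infty)$ such that*
$$\kappa(s)=\int(e^{sy}-1-sy)\,\nu(dy),\qquad \operatorname{Re}s<a.\tag{S2}$$
*Moreover, for fixed $\epsilon\in(0,1)$,*
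$$\kappa''(0)\asymp(m/n)^2\Lambda,\qquad \kappa^{(r)}(0)\asymp(m/n)^2a^{2-r}\quad(r=3,4),\tag{S3}$$
$$0\le\kappa'''(s)\le C/a\qquad(s\le(1-\epsilon)a),\tag{S4}$$
$$\kappa''(-s)=\log\frac n{a+s}-\frac mn+O\Big(\frac1a+\frac sn\Big)\qquad(0\le s\le n).\tag{S5}$$

*Proof.* The Laguerre–Selberg integral, independence of the trace, and Gauss's multiplication formula give the known determinant moments [8] in the form
$$\mathbb Ee^{smD_2}=\prod_{j=0}^{m-1}\frac{\Gamma(a+j-s)\,\Gamma(n+j/m)}{\Gamma(a+j)\,\Gamma(n+j/m-s)} .$$
Malmstén's integral for $\log\Gamma$ now gives (S2) with
$$\nu(dy)=\sum_j\big(e^{-(a+j)y}-e^{-(n+j/m)y}\big)\frac{dy}{y(1-e^{-y})}.$$
This measure is positive because $a+j\le n$.

Let $\psi_r$ be the $(r+1)$-st derivative of $\log\Gamma$. For $r\ge2$,
$$\kappa^{(r)}(s)=\sum_j\int_{a+j}^{n+j/m}|\psi_r(x-s)|\,dx,$$
and $|\psi_r(x)|\asymp x^{-r}$ on $x\ge\epsilon$. This gives (S4). At $s=0$ the $j$-th term has order $(m-j)/(n(a+j)^{r-1})$. Summing, and using $\log(1+m/a)\asymp m\Lambda/n$, gives (S3). Finally,
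$$\kappa''(-s)=\sum_j[\psi_1(a+j+s)-\psi_1(n+j/m+s)],$$
and $\psi_1(x)=1/x+O(x^{-2})$ gives (S5). ∎

**Lemma 2.** *Let $\beta(\alpha)=3+2\log(1+m/\alpha)$ and $a_k=a+k-1$. For $r\ge0$, $0\le\theta<\alpha$ and $1\le k\le m$,*
$$\mathbb P_\alpha(\ell_1>\beta(\alpha)+r)\le2e^{-\alpha r},\qquad \mathbb E_\alpha e^{\theta\sum_i(\ell_i-\beta(\alpha))_+}\le2e^{\theta/(\alpha-\theta)},\tag{S6}$$
$$\mathbb P\Big(\ell_k>3+2\log\frac{n+1}{a_k}+r\Big)\le2e^{-a_kr}.\tag{S7}$$

*Proof.* Under $\mathbb P_\alpha$ the $x_i$ form a determinantal process with one-point density
$$K(x,x)=x^{\alpha-1}e^{-x}\sum_{k<m}\frac{k!}{\Gamma(k+\alpha)}\,\mathsf L_k^{(\alpha-1)}(x)^2 .$$
The power series of the Laguerre polynomial gives $|\mathsf L_k^{(\alpha-1)}(x)|\le e^{kx/\alpha}(\alpha)_k/k!$. Summing over $k$, we get
$$K(x,x)\le\frac{x^{\alpha-1}e^{2mx/\alpha}\,\Gamma(m+\alpha)}{\Gamma(\alpha)\Gamma(\alpha+1)\Gamma(m)} .$$
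Put $x_*=\alpha^2/(e^3(m+\alpha))$. Since $\Gamma(m+\alpha)/\Gamma(m)\le(m+\alpha)^\alpha$ and $\Gamma(\alpha+1)\ge(\alpha/e)^\alpha$,
$$K(x,x)\le\alpha x^{\alpha-1}x_*^{-\alpha}\qquad(0<x\le x_*).$$
Hence $\mathbb P_\alpha(x_1<x_*e^{-r})\le e^{-\alpha r}$. Hadamard's inequality bounds each correlation function by a product of one-point densities, so
$$\mathbb E_\alpha\prod_i\max(1,x_*/x_i)^\theta\le\exp\int_0^{x_*}\big((x_*/x)^\theta-1\big)K(x,x)\,dx\le e^{\theta/(\alpha-\theta)} .$$
The event $\operatorname{Tr}V\le m(m+\alpha)$ is independent of $\sigma$ and has probability at least $1/2$. On it, $\ell_i\le\beta(\alpha)+\log(x_*/x_i)$. This proves (S6).

By interlacing, $x_k$ is at least the least eigenvalue of a principal submatrix of $V$ of size $m-k+1$. That submatrix is Wishart with parameter $a_k$, and its threshold $x_*$ is $a_k^2/(e^3(n+1))$. The same argument proves (S7). ∎

We record some moment bounds. For fixed $r\ge1$,
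$$\mathbb E\|m\sigma-1\|^r\le C(m/n)^{r/2},\qquad \mathbb E\|L\|^r\le C\Lambda^r,$$
$$\mathbb E\,\tfrac1m\textstyle\sum_i|\ell_i|^r\le C,\qquad \mathbb E\,w(L)^2\le Cm/n.\tag{S8}$$
The first follows from the standard estimate $\mathbb E\|V-n\|^r\le CN^{r/2}$ and independence of the trace. It controls the negative $\ell_i$, because $-\ell_i\le\|m\sigma-1\|$. The next two then follow from (S7) and $(n+1)/a_k\le(m+1)/k$. The last follows from the third if $n<2m$. If $n\ge2m$, the inequality $\log^2x\le x-2+1/x$ and the identity $\mathbb E\operatorname{Tr}\sigma^{-1}=m(N-1)/(n-m)$ give $\mathbb Ew(L)^2\le m/(n-m)$.

The vector $(p_i)$ has the Dirichlet law with all parameters $n$. Therefore $v_3=\mathbb Eq(L)/(N+1)\le C/n^2$. Wei [17] proved that
$$v_1=-\psi_1(N+1)+\frac{m+n}{N+1}\psi_1(n)-\frac{(m+1)(m+2n+1)}{4n^2(N+1)} .$$
Expanding gives $(N+1)v_1=\frac m{2n}-\frac{m^2}{4n^2}+O(1/N)$. Together with (S3), this yields
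$$v_1\asymp v_1+v_3\asymp n^{-2},\qquad v\asymp v_2\asymp\Lambda n^{-2}.\tag{S9}$$

We next separate the very small eigenvalues from the rest. Fix $\epsilon\in(0,1/10)$ and put
$$b=\beta(\epsilon a)+3/\epsilon,\qquad L_b=\min(L,b),$$
$$Z=\sum_i(\ell_i-b)_+,\qquad Y=D_2-\mathbb ED_2-Z/m .$$
Then $b\le C\Lambda$ and $e^b\le C(n/a)^2$. For real $s\le\theta\le(1-\epsilon)a$, applying (S6) with $\alpha=a-s$ gives
$$\mathbb P_{a-s}(Z>0)\le\frac14,\qquad \mathbb Ee^{smY+\theta Z}\le2\exp\Big(\kappa(s)+\frac{\theta-s}{a-\theta}\Big).\tag{S10}$$
In particular $\|Z\|_2\le C/a$.

**Lemma 3.** *Let $\bar q=\mathbb Eq(L)$. Then*
$$\mathbb E|q(L)-\bar q|+\mathbb E|q(L_b)-\bar q|\le C\Lambda/\sqrt{na}.\tag{S11}$$
*If $n/m$ is bounded and $\omega\in(0,1)$ is fixed, there is an event $\mathcal G$, determined by the spectrum of $\sigma$, such that $\mathbb P(\mathcal G^c)\le\exp(-n^{2-\omega})$ and $q(L_b)=\bar q+o(1)$ uniformly on $\mathcal G$.*

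*Proof.* The function $\sqrt q$ is a seminorm bounded by $w$, and truncation decreases $q$. Thus
$$\mathbb E|q(L)-q(L_b)|\le2\,\mathbb E[w(L)Z]/\sqrt m\le C/(a\sqrt n).$$
View $q(L_b)$ as a function on the sphere. Differentiating with respect to the singular values gives
$$|\nabla q(L_b)|^2\le\frac{16}m\sum_{\ell_i<b}(\ell_i-\bar\ell)^2e^{\ell_i},\qquad \bar\ell=\tfrac1m\operatorname{Tr}L_b .$$
If $n\ge2m$, this is at most $Cw(L)^2$, which has mean $O(m/n)$.

If $n<2m$, use $-1\le\bar\ell\le b$, where the lower bound is Jensen's inequality. The squared gradient is then at most $C\Lambda^2m^{-1}\sum_k(1+e^{\min(\ell_k,b)})$. We have $\mathbb Ee^{\min(\ell_k,b)}\le Cn^2/a_k^2$, by (S7) when $a_k\ge2$ and by the bound on $e^b$ when $a_k=1$. So the mean squared gradient is $O(\Lambda^2n/a)$.

In both cases the Poincaré inequality gives $\operatorname{Var}q(L_b)\le C\Lambda^2/(na)$. This proves (S11).

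For the second statement put $b'=\frac\omega2\log n$ and
$$f_1=q(\min(L_b,b'))^{1/2},\qquad f_2=\Big(\frac1m\sum_i\min\{1,(\ell_i-b'+1)_+\}^2\Big)^{1/2}.$$
Then $|q(L_b)^{1/2}-f_1|\le bf_2$, and (S8) with $r=4$ gives $\mathbb Ef_2\le C\log^{-2}n$. The vector of singular values is a 1-Lipschitz function of the matrix, so $f_1$ and $f_2$ are $2n^{\omega/4}$-Lipschitz.

Let $\mathcal G$ be the event that both lie within $\log^{-2}n$ of their means. Lévy's lemma gives the required probability. On $\mathcal G$ we have $q(L_b)^{1/2}=\mathbb Ef_1+O(1/\log n)$. By (S11), $\mathbb Ef_1=\bar q^{1/2}+o(1)$. Since $\bar q\le C$, the claim follows. ∎

## II. Averaging over the first state

For a deterministic Hermitian matrix $M$, put
$$F_M=D_1-\mathbb ED_1+\operatorname{Tr}(\rho-1/m)M,\qquad \tau_M=\operatorname{Var}F_M=v_1+\frac{q(M)}{N+1}.$$
Let $d_K$ denote the supremum distance between distribution functions.

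**Lemma 4.** *For every $M$,*
$$d_K\big(F_M,\mathcal N(0,\tau_M)\big)\le Cn^2N^{-3/2}\big(\sqrt{m/n}+w(M)\big)\big(\Lambda+\|M\|\big).\tag{S12}$$
*If $n/m$ is bounded, $\|M\|=O(\log n)$ and $|t|\le n^2$, then*
$$\big|\log\mathbb Ee^{tF_M}-\tau_Mt^2/2\big|\le C\big(1+|t|^3n^{-4}\log^3n\big).\tag{S13}$$

*Proof.* We first smooth the entropy. Let $\eta=n^{-10}$ and
$$f(\lambda)=(\lambda+\eta/m)\log(m\lambda+\eta)-\lambda,$$
so that $f'(\lambda)=\log(m\lambda+\eta)$. Let $\tilde F(X)$ be $\operatorname{Tr}f(XX^\dagger)+\operatorname{Tr}XX^\dagger M$ minus its mean on the unit sphere. On that sphere $|\tilde F-F_M|\le n^{-9}$, and
$$|\nabla\tilde F|^2=4\operatorname{Tr}\rho\,(f'(\rho)+M)^2 .$$
Let $\lambda_i$ be the eigenvalues of $\rho$. In the singular vector bases of $X$, the second derivative in a direction $H$ is
$$2\operatorname{Tr}(f'(\rho)+M)HH^\dagger+\sum_{i,j\le m}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\Big|\sqrt{\lambda_i}\,\overline{H_{ji}}+\sqrt{\lambda_j}\,H_{ij}\Big|^2 .$$
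Cauchy–Schwarz and the inequality $\frac{x+y}{x-y}\log\frac xy\le2+|\log\frac xy|$ give
$$\|\nabla^2\tilde F\|\le4+6\|f'(\rho)\|+2\|M\| .$$

Put $K_1=|\tilde F|+|\nabla\tilde F|$ and $K_2=K_1+\|\nabla^2\tilde F\|$. Both are at most $C(\log n+\|M\|)$ on the sphere. With $R=\|m\rho-1\|$, the inequalities $x\log x\le x(x-1)$ and $x\log^2x\le(x-1)^2$ also give
$$K_1\le C\big(R+R^2+(1+R)w(M)+n^{-9}\big).$$
Since $\|f'(\rho)\|\le1+\|\log m\rho\|$, the bounds (S8) yield
$$\|K_1\|_4\le C\big(\sqrt{m/n}+w(M)\big),\qquad \|K_2\|_4\le C(\Lambda+\|M\|).$$

Next we pass to Gaussian space. Let $x$ be standard Gaussian in $\mathbb R^{2N}$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Set
$$G(x)=\chi(|x|/\sqrt N)\,\tilde F(x/|x|).$$
Then $|\nabla G|\le CK_1/\sqrt N$ and $\|\nabla^2G\|\le CK_2/N$. The cutoff is independent of $x/|x|$ and equals one with probability at least $1-e^{-cN}$. Hence $\mathbb EG=0$ and $\operatorname{Var}G=(1+O(n^{-8}))\tau_M$.

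The second order Poincaré inequality [18, Theorem 2.2] bounds the total variation distance from $G$ to $\mathcal N(0,\operatorname{Var}G)$ by
$$\frac{2\sqrt5}{\operatorname{Var}G}\,\big(\mathbb E|\nabla G|^4\big)^{1/4}\big(\mathbb E\|\nabla^2G\|^4\big)^{1/4}.$$
Since $\tau_M\ge cn^{-2}$, this proves (S12). The smoothing and cutoff errors are $O(n^{-8})$ and are absorbed.

For (S13), let $k_1=\sup|\nabla G|$ and $k_2=\sup\|\nabla^2G\|$. With $x'$ an independent copy of $x$, define
$$T(x)=\int_0^1\nabla G(x)\cdot\mathbb E'\nabla G\big(rx+\sqrt{1-r^2}\,x'\big)\,dr .$$
This function is $2k_1k_2$-Lipschitz. Gaussian integration by parts, as in Ref. [18], gives $\mathbb ET=\operatorname{Var}G$ and $\mathbb E[Ge^{tG}]=t\,\mathbb E[Te^{tG}]$.

By the logarithmic Sobolev inequality, the probability measure tilted by $e^{tG}$ has relative entropy at most $t^2k_1^2/2$. By the Gaussian transportation inequality, the tilt changes the mean of $T$ by at most $2k_1k_2\cdot|t|k_1$. Therefore
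$$\Big|\frac d{dt}\log\mathbb Ee^{tG}-t\operatorname{Var}G\Big|\le2t^2k_1^2k_2\le Ct^2n^{-4}\log^3n .$$
Finally, $\mathbb E\tilde F=0$ and convexity give $\frac12\mathbb Ee^{t\tilde F}\le\mathbb Ee^{tG}\le\mathbb Ee^{t\tilde F}$. Integrating in $t$ proves (S13). ∎

From now on $F=F_{L_b}$. We have $|F|\le C\log n$, and (2) becomes
$$D-\mu=F+Y+\sum_ip_i(\ell_i-b)_+ .\tag{S14}$$

**Lemma 5.** *Let $n/m$ be bounded, fix $\omega\in(0,1)$, and take $\mathcal G$ from Lemma 3. Uniformly for $|t|\le n^{2-\omega}$ and $\sigma\in\mathcal G$,*
$$\log\mathbb E[e^{tF}\mid\sigma]=\tfrac12(v_1+v_3)t^2+o(vt^2)+O(1).\tag{S15}$$
*If also $t\le(1-\epsilon)am$, then*
$$\log\mathbb E\big[e^{t(D-\mu)};\,\mathcal G,\,Z=0\big]=\kappa(t/m)+\tfrac12(v_1+v_3)t^2+o(vt^2)+O(1).\tag{S16}$$

*Proof.* Equation (S15) follows from (S13) and Lemma 3. When $Z=0$ we have $D-\mu=F+D_2-\mathbb ED_2$. So (S16) follows once we show that $\mathbb P_{a-s}(\mathcal G,Z=0)\ge1/2$ for $s=t/m$.

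By (S3) and (S4), $0\le\kappa((1+\epsilon)s)\le Cs^2\Lambda=o(n^{2-\omega})$. Hölder's inequality gives
$$\mathbb P_{a-s}(\mathcal G^c)\le e^{\kappa((1+\epsilon)s)}\,\mathbb P(\mathcal G^c)^{\epsilon/(1+\epsilon)}\to0 .$$
The first bound in (S10) completes the proof. ∎

We will combine (S16) with the local Gärtner–Ellis lower bound. Suppose that $r\to\infty$ and that, for some random variables $\Xi$ and events $\mathcal E$,
$$r^{-1}\log\mathbb E[e^{\lambda r\Xi};\mathcal E]\to\lambda^2/2$$
for all $\lambda$ near $\lambda_0>0$. Then, for each fixed $\lambda_1<\lambda_0$,
$$\mathbb P(\Xi\ge\lambda_1)\ge e^{-(\lambda_0^2/2+o(1))r}.\tag{S17}$$
Indeed, Chernoff's bound shows that $\Xi\to\lambda_0$ in probability under the law tilted by $e^{\lambda_0r\Xi}1_{\mathcal E}$. Undoing the tilt gives (S17).

The last ingredient describes the effect of one diagonal entry. Write the purification of $\rho$ as
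$$\sqrt{p_i}\,|i\rangle|\varphi\rangle+\sqrt{1-p_i}\,|\zeta\rangle,$$
where $\varphi,\zeta$ are unit vectors and $\zeta$ has no component along $|i\rangle$. Then $p_i$ has the law $\mathrm{Beta}(n,N-n)$ and is independent of $(\varphi,\zeta)$.

**Lemma 6.** *(a) For $1\le u<m$,*
$$\frac{e^{-h(u)}}{CN}\le\mathbb P(u\le mp_i\le2u)\le\mathbb P(mp_i\ge u)\le e^{-h(u)} .$$
*For $0<u\le1$, $\mathbb P(mp_i\le u)\le e^{-h(u)}$.*

*(b) Let $u\ge1$. If $p_i$ varies subject to $mp_i\le2u$, with $\varphi,\zeta,\sigma$ fixed, then $D_1$ and $F$ vary by at most $Cu\log n/m$.*

*Proof.* Put $x=u/m$, and write $p_i=G_1/(G_1+G_2)$ with independent Gamma variables of shapes $n$ and $N-n$. Chernoff's bound for $(1-x)G_1-xG_2$, with parameter $(x-1/m)/(x(1-x))$, gives both upper bounds.

For the lower bound, use $y^{n-1}\ge x^{n-1}$ in the Beta density and integrate over $[x,\min(2x,1)]$. The result is at least
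$$\frac{x^{n-1}(1-x)^{N-n}}{2N\,\mathrm B(n,N-n)}.$$
Stirling's formula gives $\mathrm B(n,N-n)\le Cm^{-n}(1-1/m)^{N-n}$, which proves (a).

For (b), the state of the environment is $p_i|\varphi\rangle\langle\varphi|+(1-p_i)\zeta_B$, where $\zeta_B$ is the reduction of $\zeta$. The standard bounds for the entropy of a mixture give
$$0\le S(\rho)-(1-p_i)S(\zeta_B)\le p_i\log(e/p_i).$$
Since $S(\zeta_B)\le\log m$ and $D_1=\log m-S(\rho)$, this proves the claim for $D_1$. The term $\operatorname{Tr}\rho L_b$ is affine in $p_i$, with slope at most $2\|L_b\|\le C\log n$ in absolute value. ∎

## III. The upper tail

Assume the hypotheses of Theorem 1. Write $I=I(\delta)$ and $g(t)=t\delta-vt^2/2$. By (S9), $m\delta\to\infty$. Whenever we distinguish asymptotic cases, we pass to a subsequence.

*Properties of the exponent.* From (3),
$$h(u)\ge n(u-1-\log u),\tag{S18}$$
and the difference is $O(n(u-1)^2/m)$ for $1\le u\le m/2$. In particular, $h(u)\ge cnu$ for $u\ge1+\epsilon$.

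At fixed $u$, the minimum in (4) is attained at $x=vt$ with $t=\min(\delta/v,am/u)$. Hence
$$I=\min_{1\le u<m}\big\{h(u)+g(\min(\delta/v,am/u))\big\}.\tag{S19}$$
Note that $g(t)\ge t\delta/2$ on $[0,\delta/v]$. Treating $u\le2$ and $u>2$ separately shows that $I\to\infty$. We also have
$$I\le\frac{\delta^2}{2v},\qquad I\le Cn^{5/3}\delta,\qquad I(\lambda\delta)\le\lambda^2I(\delta)\quad(\lambda\ge1).\tag{S20}$$
The first bound comes from $x=\delta$, $u=1$, and it implies the second when $\delta\le n^{-1/3}$. For larger $\delta$, take $x=0$ and $u=n^{1/3}$. The third follows by rescaling $x$ and $z$.

Finally, uniformly for $0\le t\le\min((1-\epsilon)am,Cn^{5/3})$,
$$\kappa(t/m)=(1+o(1))\,v_2t^2/2 .\tag{S21}$$
Indeed, (S3) and (S4) bound the relative error by $C\min(1,n^{2/3}/a)/\Lambda=O(1/\log n)$.

*Proof of Theorem 1: upper bound on the probability.* Put
$$t_u=\min(am/u,\,2I/\delta).$$
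By (S19) and (S20),
$$h(u)+g(t_u)\ge I,\qquad t_u\le Cn^{5/3},\qquad vt_u^2\le2I.\tag{S22}$$

If $\delta\le\log^2n$, take $\mathcal G$ from Lemma 3 with $\omega=1/4$. If $\delta>\log^2n$, let $\mathcal G$ be the whole space. In both cases $\mathbb P(\mathcal G^c)\le e^{-2I}$, and on $\mathcal G$,
$$\mathbb E[e^{tF}\mid\sigma]\le e^{(v_1+v_3)t^2/2+o(I)}\qquad(0\le t\le2I/\delta).\tag{S23}$$
This follows from (S15) in the first case and from $|F|\le C\log n$ in the second.

Let $U=m\max_ip_i$. By (S14), $D-\mu\le F+Y+UZ/m$. Put $u_k=(1+\epsilon)^k$. Divide the probability space into $\mathcal B_0=\{U\le u_1\}$ and the events $\mathcal B_k=\{u_k<U\le u_{k+1}\}$ with $k\ge1$ and $u_k<m$. There are $O(\log m)$ of them.

On $\mathcal B_k$ with $k\ge1$, some $mp_i$ lies in $(u_k,u_{k+1}]$. Using Lemma 6(b), compare this value with an independent value of $p_i$ conditioned on $mp_i\le2u_k$. That condition has probability at least $1/2$, by Markov's inequality. With Lemma 6(a), we obtain for $0\le t\le Cn^{5/3}$
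$$\begin{aligned}\mathbb E[e^{tF};\mathcal B_k\mid\sigma]&\le2m\,e^{-h(u_k)+Ctu_k\log n/m}\,\mathbb E[e^{tF}\mid\sigma]\\&\le m^{-1}e^{-(1-\epsilon)h(u_k)}\,\mathbb E[e^{tF}\mid\sigma].\end{aligned}\tag{S24}$$
The second line uses $h(u_k)\ge cnu_k$. For $k=0$ the final bound holds without the factor $m^{-1}$, because $h(1)=0$.

On $\mathcal B_k$ choose $t=(1-2\epsilon)t_{u_k}$. Then $s=t/m$ and $\theta=tu_{k+1}/m$ satisfy $0\le s\le\theta\le(1-\epsilon)a$. Apply Markov's inequality to $e^{tF+tY+\theta Z}$. Average over $\rho$ with (S23) and (S24), and then over $\sigma$ with (S10) and (S21). This gives
$$\mathbb P(D-\mu\ge\delta,\ \mathcal G,\ \mathcal B_k)\le\exp\big(-g(t)-(1-\epsilon)h(u_k)+o(I)\big),$$
uniformly in $k$, with an extra factor $m^{-1}$ when $k\ge1$.

By concavity, $g(t)\ge(1-2\epsilon)g(t_{u_k})$. Summing over $k$ and using (S22),
$$\mathbb P(D\ge\mu+\delta)\le e^{-(1-2\epsilon)I+o(I)} .$$
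Now let $\epsilon\to0$. ∎

*Proof of Theorem 1: lower bound on the probability.* Let $(x,z,u)$ attain the minimum in (4). We produce the three contributions in turn.

First consider the collective fluctuation. The number $t=x/v$ satisfies $t\le am$ and $t\le2I/\delta\le Cn^{5/3}$. Put $r=x^2/v\le2I$. We claim that
$$\mathbb P(D\ge y)\ge e^{-x^2/2v-o(I)}\quad\text{for some } y\ge\mu+(1-3\epsilon)x-o(\delta).\tag{S25}$$
If $r$ is bounded, then $x=o(\delta)$, and Chebyshev's inequality proves this with $y=\mu-2\sqrt v$. If $r\to\infty$, use (S16) with $\omega=1/4$, together with (S21). They allow us to apply (S17) with $\Xi=(D-\mu)/x$, $\lambda_0=1-2\epsilon$ and $\lambda_1=1-3\epsilon$.

Next we raise the weight $p_1$. Suppose that $mp_1<u$, and replace $p_1$ by any value with $u\le mp_1\le2u$, keeping $\varphi,\zeta,\sigma$ fixed. Since $\ell_1$ is the largest eigenvalue of $L$, the term $\operatorname{Tr}\rho L$ does not decrease. By Lemma 6(b), $D_1$ decreases by at most $Cu\log n/m$. Split the event $D\ge y$ according to whether $mp_1\ge u$ already holds. Independence and Lemma 6(a) then give
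$$\mathbb P\Big(D\ge y-\frac{Cu\log n}m,\ mp_1\ge u\Big)\ge\frac{e^{-h(u)}}{CN}\,\mathbb P(D\ge y).\tag{S26}$$

Last we shrink the least eigenvalue. The map $x_1\mapsto e^{-z}x_1$ is injective on ordered spectra and increases both the Vandermonde factor and the exponential in (S1). Including its Jacobian, it maps each event to one whose probability is at least $e^{-az}$ times as large. It reduces $\operatorname{Tr}V$ by a fraction at most $1/m$. With $\rho$ fixed, it therefore changes $D$ by at least $p_1z-2/m$. Thus, for every $y'$ and every $u'\ge0$,
$$\mathbb P\Big(D\ge y'+\frac{u'z-2}m\Big)\ge e^{-az}\,\mathbb P(D\ge y',\ mp_1\ge u').\tag{S27}$$

Suppose that $I>\sqrt n$. Then $\log N=o(I)$, and (S20) gives $\delta\ge cn^{-3/4}$. Also $u\le2+Ch(u)/n\le2+Cn^{2/3}\delta$. Hence $u\log n/m=o(\delta)$. In this case we combine (S25), (S26), and (S27) with $u'=u$.

Suppose instead that $I\le\sqrt n$. Then $u\to1$ by (S18). The probability that $mp_1<1-\epsilon$ is at most $e^{-cn}$, which is negligible compared with (S25). In this case we combine (S25) directly with (S27), taking $u'=1-\epsilon$.

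Both cases give
$$\mathbb P\big(D\ge\mu+(1-4\epsilon)\delta\big)\ge e^{-I-o(I)} .$$
Apply this with $\delta/(1-4\epsilon)$ in place of $\delta$, use the last inequality in (S20), and let $\epsilon\to0$. ∎

*Proof of the Corollary.* For bounded $\delta$, (S18) and (S20) restrict the minimization to $u=O(n^{2/3})$. The same restriction applies if $h(u)$ is replaced by $n(u-1-\log u)$, and on this range the two functions agree up to a uniform factor $1+o(1)$. Since
$$\min_{u\ge1}\{u-1-\log u+y/u\}=J(y),$$
we obtain
$$I(\delta)\sim\min_{0\le y\le\delta}\Big\{\frac{(\delta-y)^2}{2v}+nJ(amy/n)\Big\}.\tag{S28}$$
For fixed $\delta$ we have $vI\to0$, so the minimizing $y$ tends to $\delta$. As $J$ is increasing and concave with $J(0)=0$, this proves (5).

The expansion $J(y)=2\sqrt y+O(\log(2+y))$ gives the form of (5) for $a\to\infty$. In case (ii) it allows us to replace the second term of (S28) by $2\sqrt{amny}$, with error $O(n\log n)$. This is negligible compared with $\delta_0^2/v=\sqrt{amn\delta_0}\asymp n^{4/3}$, and rescaling gives (6).

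A value $y>0$ improves on $y=0$ in (6) exactly when $\xi>y/2+2/\sqrt y$. The right side has minimum $3\cdot2^{-1/3}$, attained at $y=2^{2/3}$. ∎

## IV. The lower tail

*Proof of Theorem 2(i).* We distinguish two cases. If $a\ge n^{1-\omega/2}$, then $\log(1+m\delta/a)=o(1)$. If $a<n^{1-\omega/2}$, then (S5) and (S9) give
$$m^2v_\delta=\log\frac n{a+m\delta}+O(1)\asymp\log n .$$
In both cases $v_\delta\asymp v$. Put $t=\delta/v_\delta$ and $r=\delta^2/v_\delta$, so that $r\to\infty$. Define
$$\Psi(\lambda)=\kappa(-\lambda t/m)+\tfrac12(v_1+v_3)\lambda^2t^2 .$$
For fixed $\lambda>0$, the number $s=\lambda t/m$ has order $m\delta/\Lambda$. By (S5),
$$\kappa''(-s)+m^2(v_1+v_3)-m^2v_\delta=\log\frac{a+m\delta}{a+s}+O\Big(\frac1a+\frac sn\Big).$$
This is $o(1)$ in the first case and $O(\log\log n)$ in the second. Hence $\Psi''(\lambda)/r\to1$. Also $0\le\Psi''/r\le v/v_\delta\le C$ on $\lambda\ge0$. Integrating twice gives $\Psi(\lambda)/r\to\lambda^2/2$.

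Use Lemma 5 with $\omega/2$ in place of $\omega$. Then $\mathbb P(\mathcal G^c)\le e^{-r}$. By (S14), $D-\mu\ge F+Y$. Apply (S15), and then (S10) with $s=-t/m$ and $\theta=0$. This gives
$$\mathbb P(D\le\mu-\delta,\ \mathcal G)\le\exp\Big(-r+\Psi(1)+\frac t{ma}+o(r)\Big)=e^{-r/2+o(r)},$$
because $t/m=r/(m\delta)=o(r)$.

For the matching lower bound, use (S16) and (S17) with $\Xi=(\mu-D)/\delta$ and $\lambda_1=1$, and let $\lambda_0$ decrease to one. ∎

*Proof of Theorem 2(ii).* Put $\Delta_y(\rho,\sigma)=\operatorname{Tr}(\rho-y\sigma)_+$. Frenkel's formula [19], in the form given in Ref. [20], states that
$$D=\int_1^\infty\Big(\frac{\Delta_y(\rho,\sigma)}y+\frac{\Delta_y(\sigma,\rho)}{y^2}\Big)dy .$$
Let $Q$ project onto the positive part of $\rho-y\sigma$, so that $\operatorname{Tr}Q\sigma\le1/y$. Let $\Pi$ project onto the eigenvectors with $\ell_i>\frac12\log y$. Since $1\le\Pi+m\sqrt y\,\sigma$,
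$$\Delta_y(\rho,\sigma)\le\|m\rho\|\,\frac{\operatorname{Tr}Q}m\le\|m\rho\|\Big(\frac{4w(L)^2}{\log^2y}+\frac1{\sqrt y}\Big).$$
By (S8) and symmetry, both functions $\Delta_y$ in the integral have mean at most $C/\log^2y$.

Let $D^{(K)}\le D$ be the integral over $[1,K]$. Its mean is at least $\mu-C/\log K$, and it is $CK$-Lipschitz in each of the two pure states. Fix $K$ with $C/\log K\le\delta/2$. Lévy's lemma gives $\mathbb P(D\le\mu-\delta)\le Ce^{-cN}$.

Conversely, let $W$ be an $m\times n$ matrix of standard complex Gaussians, and fix $W_0$ with $W_0W_0^\dagger=n\cdot1$. The event $\|W\|\le3\sqrt n$ has probability at least $1/2$. By the change of variables formula, its image under $W\mapsto W_0+\epsilon W$ has probability at least $\frac12\epsilon^{2N}e^{-4N}$. On that image the normalized state satisfies $\|\log m\rho\|\le C_0\epsilon$, with $C_0$ absolute.

If both states have this property, then $D\le2C_0\epsilon$. Choosing $\epsilon$ so that $2C_0\epsilon<\liminf\mu-\delta$ gives $\mathbb P(D\le\mu-\delta)\ge e^{-CN}$. ∎

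## V. Normal approximation

*Proof of Theorem 3.* Fix $\epsilon=1/20$, so that all constants are absolute. By (S3) and (S9),
$$\gamma=\frac{\kappa'''(0)}{m^3v^{3/2}}\asymp\frac n{ma\Lambda^{3/2}},\qquad \frac{\kappa^{(4)}(0)}{m^4v^2}\le C\gamma^2\Lambda .$$
Also $\gamma\Lambda\to0$ as $m\to\infty$, uniformly in $n\ge m$. To see this, note that it is $O(1/m)$ for $n\ge2m$ and $O(1/(a\sqrt\Lambda))$ otherwise.

Let $\mathsf g$ be an independent standard normal variable, and put
$$H=\big(D_2-\mathbb ED_2+\sqrt{v_1+v_3}\,\mathsf g\big)/\sqrt v .$$
We have $D-\mu=D_2-\mathbb ED_2+F_L$. Apply (S12) conditionally on $\sigma$, with $M=L$. By (S8), the average error is $O(\Lambda/m)$.

Next replace the conditional variance $\tau_L$ by its mean $v_1+v_3$. Two centered normal laws with variances $\tau,\tau'$ are at distance at most $C|\tau-\tau'|/\max(\tau,\tau')$. So (S11) gives
$$d_K\Big(\frac{D-\mu}{\sqrt v},H\Big)\le\frac{C\Lambda}m\sqrt{\frac na}\le C\gamma\,\Lambda^{5/2}\sqrt{\frac an}.\tag{S29}$$
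This is always $O(\gamma)$, and it is $o(\gamma)$ when $a/n\to0$.

It remains to expand the law of $H$. By (S2), its characteristic function is $\phi(\xi)=e^{-\xi^2/2+E(\xi)}$, where for all real $\xi$
$$|E(\xi)|\le\gamma|\xi|^3/6,\qquad |E(\xi)+i\gamma\xi^3/6|\le C\gamma^2\Lambda\xi^4 .$$
For $|\xi|\le1/\gamma$ it follows that
$$\big|\phi(\xi)-e^{-\xi^2/2}(1-i\gamma\xi^3/6)\big|\le C\gamma^2\Lambda(\xi^4+\xi^6)e^{-\xi^2/3}.$$
The Gaussian part of $H$ gives $|\phi(\xi)|\le e^{-c\xi^2/\Lambda}\le C\Lambda/\xi^2$. Hence the integral of $|\phi(\xi)/\xi|$ over $|\xi|>1/\gamma$ is $O(\gamma^2\Lambda)$. Fourier inversion now yields
$$\sup_x\Big|\mathbb P(H\le x)-\Phi(x)+\frac\gamma6(x^2-1)\Phi'(x)\Big|\le C\gamma^2\Lambda=o(\gamma).\tag{S30}$$

Equations (S29) and (S30) prove (7). Since $\sup_x|(x^2-1)\Phi'(x)|=1/\sqrt{2\pi}$, they also give the stated asymptotics when $n/m\to1$. For $n=m$, (S5) and (S9) give $m^2v=\log m+O(1)$, while
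$$\kappa'''(0)\to\sum_{k\ge1}|\psi_2(k)|=2\sum_{k\ge1}\sum_{j\ge k}j^{-3}=\frac{\pi^2}3 .$$
Substituting these into $\gamma/(6\sqrt{2\pi})$ gives the last assertion. ∎
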